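# The Price of Tied Actions in Tabular MDPs: Square-Root Gap-Dependent Bounds via Sealed Counters

Claude

*Autonomous unpublished manuscript*

## Abstract

The gap-dependent regret bound of Xu, Ma and Du (2021) for episodic Markov Decision Processes (MDPs) has two parts: the sum $G$ of the inverse sub-optimality gaps, and a charge $T=|Z_{\rm mul}|/\Delta_{\min}$ for the state-action pairs that are tied for optimality. The second part is known to be necessary, but only on instances whose horizon grows with the number of states. We determine what ties cost when it does not.

For any fixed horizon $H$ and number of actions $A$, a new model-free algorithm, **S**ealed-**C**ounter **E**limination (SCE), has regret $\widetilde O(G\log K+\sqrt{GT\log K})$ over $K$ episodes, plus a gap-free term. Ties therefore enter only through the square root of their number. The algorithm tests many ties jointly, using statistics whose signs it hides from its own sampling rule. We prove a lower bound that matches up to a factor $\log(1/\Delta_{\min})$, already at $H=2$. The constants of SCE grow as $A^{O(H)}$, and the lower bound shows that any square-root bound must grow exponentially in $H$.

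## 1 Introduction

A reinforcement learning (RL) agent can have regret logarithmic in the number of episodes $K$ when sub-optimal actions are worse than optimal ones by a margin. In contextual bandits, the coefficient of $\log K$ is of order
$$G=\sum_{(x,a):\,\Delta(x,a)>0}\frac1{\Delta(x,a)},$$
where $\Delta(x,a)$ is the gap of action $a$ at state $x$. A context with several optimal actions costs nothing extra.

In an MDP, ties do cost something. To discard an action, the agent must bound the optimal values of the states that follow it, and it can never be sure that two apparently tied actions at those states are equal. For an MDP with $S$ states, $A$ actions and horizon $H$, Adaptive Multi-step Bootstrap (AMB) of Xu, Ma and Du (2021), with the corrections of Zhang, Zheng and Xue (2025), has regret
$$\widetilde O\big((G+T+SA)\,\mathrm{poly}(H)\log K\big),\qquad T=\frac{|Z_{\rm mul}|}{\Delta_{\min}}.\tag{1.1}$$
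Here $Z_{\rm mul}$ consists of the optimal pairs at states with more than one optimal action, and $\Delta_{\min}$ is the smallest positive gap. The notation $\widetilde O$ hides logarithms of $S,A,H$ and the gaps, but not of $K$.

Xu, Ma and Du also show that the term $T$ cannot be removed. Their instance is a tree of depth at least $\log_2S$, in which a policy can steer to any single tied pair. If the horizon is short and the state space is large, most of the steering is done by the random transitions, and the construction is unavailable. This leads to our question:

> **When the horizon is short, must the agent still pay for every tie?**

### 1.1 Our Contributions

It need not. The correct price is the geometric mean of $G$ and $T$.

**A Square-Root Upper Bound.** Write $Z=|Z_{\rm mul}|$ and
$$B=A^{H-1},\qquad L=\lceil20\ln(SAK)\rceil,\qquad \iota=\ln(16H^2/\Delta_{\min}).$$

**Theorem 1.1.** *Given only $S,A,H$ and $K$, SCE satisfies on every MDP*
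$$\mathbb E[\mathrm{Regret}_K]\le O\Big(H^7\big(B^2GL+B\,\iota\sqrt{GTL}+BZL\big)\Big).$$

**Corollary 1.2.** *For fixed $A$ and $H$, the expected regret of SCE is*
$$\widetilde O\Big(G\log K+\sqrt{G\,T\log K}+Z\log K\Big).$$

For fixed $A$ and $H$ this is never worse than (1.1), up to the hidden logarithms. If $G=O(1/\Delta_{\min})$, the cost of ties drops from $Z\log K/\Delta_{\min}$ to $\sqrt{Z\log K}/\Delta_{\min}$. Since $T\le ZG$, ties never inflate the sum of inverse gaps by more than a factor of about $\sqrt Z$.

**A Matching Lower Bound.**

**Theorem 1.3 (Informal).** *For all $A,H\ge2$ and any ratio $T/G$, there are MDPs on which every algorithm with a $K^{3/4}$ worst-case guarantee has expected regret*
$$\Omega\Big(G'\log K+\sqrt{G'\,T\log K}\Big),\qquad G'=\min\{A^{H-2}G,\;T\}.$$

Theorem 5.1 gives the precise statement. It has three consequences.

1. For fixed $A$ and $H$, Corollary 1.2 is optimal up to a factor $\log(1/\Delta_{\min})$, including both powers of $\log K$.
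2. MDPs are harder than contextual bandits already at $H=A=2$. The extra term is $o(\log K)$, so the coefficient of $\log K$ does not reveal it.
3. Fix $A$, let $G=O(1/\Delta_{\min})$ with $\Delta_{\min}$ small, and ignore logarithms. Ties cost $Z^{1/2+o(1)}/\Delta_{\min}$ if $H=o(\log Z)$, and at least $Z^{1/2+\Omega(1)}/\Delta_{\min}$ if $H=\Omega(\log Z)$. So the logarithmic depth in the construction of Xu, Ma and Du is necessary.

The exponents of $A^H$ in our two bounds do not match. For long horizons, (1.1) remains the better upper bound.

### 1.2 Main Challenges and Technique Overview

This subsection is informal.

#### 1.2.1 A Two-Step Example

At the initial state, a safe action is worth $1/2+\Delta$. A risky action leads to one of $n$ states chosen uniformly, each with two actions of mean $1/2$. To discard the risky action, the agent must exclude the possibility that the two means differ by a few multiples of $\Delta$ at a typical state.

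Confidence intervals at the individual states need about $n/\Delta^2$ visits to do this. But the agent does not need to know which action is better anywhere. It only needs to know that the average squared difference is small, and a goodness-of-fit test establishes that with about $\sqrt n/\Delta^2$ visits.

#### 1.2.2 Gap-dependent Upper Bound

**Sealed counters.** Many sub-optimal actions can lead to the same tied states, so their tests must share data. The outcomes of the tests then influence which data are collected, which can bias a goodness-of-fit statistic.

We keep a running sum $\kappa$ of $\pm1$ comparisons between an action and its rivals. When a new comparison $Y$ with mean $\theta$ arrives, we release only $X=\mathrm{sign}(\kappa)Y$. Given everything released so far, $X$ has mean exactly $\theta\tanh(|\kappa|\,\mathrm{artanh}\,\theta)$, which is about $\theta^2|\kappa|$ for small $\theta$. Each $X$ is thus a fresh measurement of a squared difference, however adaptively it was requested.

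**Shrinking the bonus.** Roughly, $|\theta|\le\lambda/|\kappa|+\mathbb E[X]/\lambda$ for any $\lambda\le1$. The first term is the usual bonus shrunk by $\lambda$, and it costs $\lambda^2T$ in total. The second has mean zero at a tie. It only amplifies the noise, which costs $G\log K/\lambda^2$. Balancing the two gives $\sqrt{GT\log K}$.

**Frozen continuations.** For $H>2$, comparing two actions requires a continuation policy, and $\theta$ must stay fixed while a counter is in use. Each counter is therefore attached to a time-stamped policy. We bound the errors of these policies without reference to the tests, so the amplification by $1/\lambda$ occurs once and does not compound across levels.

#### 1.2.3 Gap-dependent Lower Bound

No single alternative MDP is hard enough. We perturb a whole block of tied states with independent random signs and compare against the mixture. The information in $N$ visits to a block of $n$ states is then only $O(N^2\Delta^4/n)$.

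## 2 Related Work

Simchowitz and Jamieson (2019) proved non-asymptotic gap-dependent bounds that charge $1/\Delta_{\min}$ for every optimal pair. Xu, Ma and Du (2021) restricted the charge to tied pairs. Later work sharpens the dependence on the horizon and on variances while keeping a term linear in the number of optimal pairs (Chen et al., 2025; Zhang, Zheng and Xue, 2025; Zhang, Xue and Zheng, 2026). The return gaps of Dann et al. (2021) remove the charge for pairs reached only by optimal play. On the example of Section 1.2.1, all of these bounds are at least of order $n\log K/\Delta$.

Tirinzoni et al. (2021) give an instance-specific lower bound on the coefficient of $\log K$. They observe that ties do not raise it when an optimal policy visits every state, and suggest that the term $T$ depends on reachability. Dong and Ma (2023) and Wagenmaker and Foster (2023) study how to attain optimal coefficients of $\log K$. The square-root term identified here is not part of that coefficient.

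Square-root sample complexity is classical in goodness-of-fit testing (Ingster and Suslina, 2003; Paninski, 2008), as are lower bounds by random signs. The closest use in decision making is by Kong et al. (2020), who estimate the optimal value of a Gaussian linear contextual bandit from about $\sqrt d$ samples per arm. They do not study regret or transitions.

We borrow several other tools.

- The absolute value of a biased random walk is a Markov chain (cf. Rogers and Pitman, 1981).
- Hiding signs to permit adaptivity appears in interactive testing (Duan et al., 2020).
- Our elimination rule is a test by betting (Ramdas et al., 2023).
- Choosing actions against a frozen continuation follows Bagnell et al. (2003).
- Stages growing by a factor $1+1/H$ come from Zhang, Zhou and Ji (2020), and clipping comes from Simchowitz and Jamieson (2019).

## 3 Preliminary

The $S$ states are partitioned into levels $\mathcal S_1,\dots,\mathcal S_H$. Each state has the action set $\mathcal A$, and $A,H\ge2$. An episode starts from a fixed distribution on $\mathcal S_1$. Playing $a$ at $x$ gives a reward in $[0,1]$ with mean $r(x,a)$ and leads to a state on the next level. We write $P_{x,a}f$ for the expectation of $f$ at that state, with $P_{x,a}f=0$ on level $H$. Rewards and transitions are unknown.

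Let $V^*$ and $Q^*$ be the optimal value functions, and let $\Delta(x,a)=V^*(x)-Q^*(x,a)$. We assume that some gap is positive, so $G\ge1/\Delta_{\min}\ge1/H$. Let $Z_{\rm opt}(x)=\{a:\Delta(x,a)=0\}$ and
$$Z_{\rm mul}=\{(x,a):a\in Z_{\rm opt}(x),\ |Z_{\rm opt}(x)|>1\}.$$
Let $z(x)$ be the number of pairs of $Z_{\rm mul}$ at $x$.

The agent may randomize and may use the history of the current episode. Its regret is $K$ times the optimal expected return minus the total reward collected. In expectation, this equals the sum of the gaps of the pairs it plays.

We write $\mathrm{clip}[u\,|\,v]=u\,\mathbb I[u\ge v]$, and $\lesssim$ hides absolute constants. By convention, $\mathrm{sign}(0)=0$ and $u/0=\infty$ for $u>0$.

## 4 Algorithm and Analysis Sketch

SCE keeps a set $A_k(x)$ of *active* actions at the start of episode $k$, with $A_1(x)=\mathcal A$. Each episode either makes a *building visit* to one state or *tests* one active pair.

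**Records and replay.** At the start of episode $t$, each state $x$ has a *record*. It consists of a shortlist $C_t(x)\subseteq\mathcal A$, a radius $c_t(x)$, and a time stamp $\tau_t(x)\le t$. Old records are kept.

To *replay from $x$ with clock $t$*, play a uniform action from $C_t(x)$ and then replay from the next state with clock $\tau_t(x)$. Let $v_t(x)$ be the expected return of this policy, and define
$$q_t(x,a)=r(x,a)+P_{x,a}v_{\tau_t(x)},\qquad \theta_t(x,a)=\frac{q_t(x,a)-v_t(x)}{2H}.$$
Thus $v_t(x)$ is the average of $q_t(x,\cdot)$ over $C_t(x)$. Put $\gamma_t(x)=c_t(x)/(2H)$ if $|C_t(x)|\ge2$, and $\gamma_t(x)=0$ otherwise.

**Building records.** The building visits to $x$ are grouped into consecutive stages $0,1,2,\dots$ of lengths
$$n_0=H(n_1+n_2),\qquad n_i=2Am_i,\qquad m_i=\lceil8HL(1+1/H)^i\rceil\quad(i\ge1).$$
Let $s_i(x)$ be the episode of the first visit of stage $i$. A visit in stage $i\ge1$ plays a uniform active action and then replays with clock $s_i(x)$. A visit in stage $0$ does the same with the current episode as its clock.

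Until stage $1$ ends, $x$ has the *default* record $C_t(x)=\mathcal A$, $c_t(x)=H$, $\tau_t(x)=\min\{t,s_1(x)\}$. When a stage $i\ge1$ ends, let $\hat q(a)$ be the average return of $a$ in that stage, or $0$ if $a$ was not played. The new record is
$$c=H\sqrt{8L/m_i},\qquad \tau=s_i(x),\qquad C=\Big\{a\text{ active}:\hat q(a)\ge\max_{a'\text{ active}}\hat q(a')-c/2\Big\}.$$
Each $a\in C$ receives three *counters* $\kappa_1,\kappa_2,\kappa_3$ in this record, all starting at zero.

**Duels.** The routine $\mathrm{Duel}(x,a,t,t')$ completes the episode from the current state $x$. It draws a fair sign $\xi$. If $\xi=1$, it plays $a$ and replays from the next state with clock $t'$. If $\xi=-1$, it replays from $x$ with clock $t$. With $R$ the reward collected from $x$ onward, it outputs a random $Y\in\{\pm1\}$ of conditional mean $\xi R/H$. Hence
$$\mathbb E[Y]=\frac{r(x,a)+P_{x,a}v_{t'}-v_t(x)}{2H}.\tag{4.1}$$

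**Probes.** To *probe* $(x,t)$, draw $a\in C_t(x)$ and $i\in\{1,2,3\}$ uniformly. Using the counters of $a$ in that record, compute in order
$$\sigma=\max_j|\kappa_j|,\qquad Y=\mathrm{Duel}(x,a,t,\tau_t(x)),\qquad X=\mathrm{sign}(\kappa_i)Y,\qquad \kappa_i\leftarrow\kappa_i+Y.$$
For a default record, play the duel and set $\sigma=X=0$. Given parameters $(\varepsilon,\lambda)$, and with $\gamma=\gamma_t(x)$, the *bonus* and *weight* of the probe are
$$b=\mathrm{clip}\big[\min\{\gamma,\lambda/\sigma\}\,\big|\,\varepsilon\big],\qquad w=\max\Big\{1,\frac1{\max\{\varepsilon\sigma,\lambda\}}\Big\}\,\mathbb I\big[\max\{\varepsilon,\lambda/\sigma\}<\gamma\big].$$

**Algorithm 1: Sealed-Counter Elimination.** Give each pair $(x,a)$ one *wealth*, initially $1$, for every grid point $(\varepsilon,\lambda)\in\{2^{-1},\dots,2^{-L}\}^2$. In episode $k=1,\dots,K$:

1. Draw $h\in[H]$, a mode in {build, test}, and $h'\in\{h,\dots,H\}$ uniformly. Play uniform active actions until reaching a state $x$ on level $h$. Draw $a\in A_k(x)$ uniformly.
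2. In build mode, make a building visit to $x$ with action $a$, and end the episode.
3. In test mode with $h'=h$, let $U=\mathrm{Duel}(x,a,k,k)$ be the score at every grid point.
4. In test mode with $h'>h$, play $a$ and set $t\leftarrow k$, $M\leftarrow1$.
   - At each state $y$ on levels $h+1,\dots,h'-1$, set $M\leftarrow M|A_k(y)|$ and $t\leftarrow\tau_t(y)$, and play a uniform action from $A_k(y)$.
   - At the state $y$ on level $h'$, set $M\leftarrow M|C_t(y)|$ and probe $(y,t)$. The score at $(\varepsilon,\lambda)$ is $U=\varepsilon+M(b+4wX)$.
5. Multiply each wealth of $(x,a)$ by $1-\eta U$, where $\eta=\varepsilon\lambda^2/(100B)$. If one of them is at least $e^L$ and $|A_k(x)|>1$, eliminate $a$ at $x$.

We have $M\le B$, $b\le1/2$ and $w\le1/\lambda$. Therefore $|U|\le5B/\lambda$ and $|\eta U|\le1/2$. The algorithm stores $O(SA(HL+L^2))$ numbers and never estimates a transition probability.

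**Comparison to previous algorithms.** AMB uses Monte Carlo estimates through a state only after a single action remains there. A tied state never qualifies, so its confidence width is passed upstream in full. SCE uses Monte Carlo estimates through every state, and separately measures how much value its policy could be missing.

### 4.1 Proof Outline

Complete proofs are in Appendices A and B.

**Key notations and concepts.** The *public history* contains everything except the signs of the counters and the inside of the duels run by probes, namely their $\xi$, trajectory and $Y$. It includes every $X$, and hence the absolute value of every counter. Records, wealths and active sets are functions of the public history.

A non-default record is *accurate* if $|\hat q(a)-q(a)|\le c/4$ for every action active at its creation, where $q$ denotes the record's true action values. An episode is *good* if, at its start, all records created so far are accurate and all optimal actions are active. For a given MDP, goodness is determined by the public history.

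The first lemma is the reason for hiding the signs.

**Lemma 4.1 (Sealed Counters).** *Consider a probe of $(x,t)$ that selects $a$, and let $\theta=\theta_t(x,a)$. Conditionally on the public history up to this selection,*
$$\tfrac14|\theta|\min\{1,|\theta|\sigma\}\le\mathbb E[X]\le|\theta|.$$

It implies that the wealths of an optimal pair are supermartingales, which gives the next lemma.

**Lemma 4.2 (Valid Elimination).** *With probability at least $1-1/K$, all $K$ episodes are good.*

Probes with small $\sigma$ are expensive. We use three counters because a three-dimensional walk is transient, so there are few such probes.

**Lemma 4.3 (Transience).** *Fix a triple of counters, and condition on the history at its creation. The expected number of its probes with $\sigma=0$ is $O(1)$. For $R\ge2$, the expected sum of $\sigma^{-2}$ over its probes with $1\le\sigma<R$ is $O(\ln R)$.*

For the rest of the analysis, fix a grid value $\lambda$ with $\lambda^2B\le1$. We control the error $e_t(x)=V^*(x)-v_t(x)\ge0$ by a potential $\Phi$, defined backward over the levels:
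$$\ell_t(x)=\sum_{a\notin Z_{\rm opt}(x)}\mathrm{clip}\Big[c_t(x)\,\Big|\,\frac{\Delta(x,a)}{2H}\Big]+\frac{\lambda z(x)}{\sqrt B}\,\mathbb I[x\text{ has the default record at }t],$$
$$\Psi_t(x)=\sum_{a\in A_t(x)}P_{x,a}\Phi_t,\qquad \Phi_t(x)=\ell_t(x)+\Big(1+\frac1H\Big)\Psi_{\tau_t(x)}(x).$$
Ties enter $\ell_t$ only while the default record is in force. Call $a\in C_t(x)$ *tracked* if $(x,a)\in Z_{\rm mul}$ and the record is not the default.

**Lemma 4.4 (Replay Error).** *If episode $k$ is good and $t\le k$, then $e_t(x)\le\Phi_t(x)$ for every $x$. If $x\notin\mathcal S_1$, then also*
$$\frac1\lambda\sum_{a\in C_t(x)}|\theta_t(x,a)|+\gamma_t(x)\,\#\{a\in C_t(x)\text{ untracked}\}\lesssim\frac{\sqrt B}\lambda\,\Phi_t(x).$$

Let $p_k(x)$ and $p_k(x,a)$ be the visitation probabilities of the policy that plays uniformly from the sets $A_k(\cdot)$.

**Lemma 4.5 (Summing the Potential).** *For every level $h$,*
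$$\Gamma_h:=\mathbb E\sum_{k=1}^K\sum_{x\in\mathcal S_h}p_k(x)\Phi_k(x)\lesssim A^{H-h+1}H^5L\Big(G+\frac{\lambda Z}{\sqrt B}\Big).$$

It remains to show that a sub-optimal pair gains wealth. If an episode probes a tracked action with $\gamma\ge\varepsilon$, define its *toll* by
$$\psi(\varepsilon)=\begin{cases}1,&\sigma=0,\\ 3\lambda^2/(\varepsilon\sigma^2),&1\le\sigma<1/\varepsilon,\\0,&\sigma\ge1/\varepsilon.\end{cases}$$
In all other episodes, set $\psi(\varepsilon)=0$. The toll is non-increasing in $\varepsilon$.

**Lemma 4.6 (Drift of the Score).** *Suppose a good episode $k$ tests a sub-optimal pair $(x,a)$ on level $h$, and $\varepsilon\le\Delta(x,a)/(8H^2)$. Conditionally on this and on the earlier public history,*
$$\frac{\Delta(x,a)}{4H}\le-(H-h+1)\,\mathbb E[U+\eta U^2]+\Phi_k(x)+O\Big(\frac{H\sqrt B}\lambda\Big)P_{x,a}\Phi_k+HB\,\mathbb E[\psi(\varepsilon)].$$

To prove Theorem 1.1, we sum this inequality over all tests. The first term is controlled by the elimination threshold, the next two by Lemma 4.5, and the last by Lemma 4.3.

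## 5 Lower Bound

**Theorem 5.1.** *Let $A,H\ge2$, $g\ge1$ and $Z_0\ge4g$ be integers. Let $0<\Delta\le1/(2AHZ_0)$ and $K\ge(8Z_0/\Delta)^8$. There is an MDP $\mathcal M$ with $A$ actions, horizon $H$ and at most $HZ_0$ states, satisfying*
$$\Delta_{\min}=\Delta,\qquad g/\Delta\le G\le2g/\Delta,\qquad Z_0/4\le|Z_{\rm mul}|\le Z_0,$$
*with the following property. Suppose an algorithm has expected regret at most $K^{3/4}$ on every MDP with the transitions of $\mathcal M$ and minimum gap $\Delta$. Then on $\mathcal M$,*
$$\mathbb E[\mathrm{Regret}_K]\gtrsim\frac{D\ln K+\sqrt{DZ_0\ln K}}\Delta,\qquad D=\min\{gA^{H-2},Z_0\}.$$

Some requirement on the algorithm is needed to exclude one tailored to $\mathcal M$. SCE meets this one as soon as $K$ exceeds a polynomial in $A^H$, $Z_0$ and $1/\Delta$. For fixed $A$ and $H$, we have $Z\le G$ and $L=O(\ln K)$ on $\mathcal M$. Theorems 1.1 and 5.1 then differ by a factor $O(\iota)$.

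**Construction.** Put $d=\min\{A^{H-2},\lfloor Z_0/(4g)\rfloor\}$ and $n=\lfloor Z_0/(4gd)\rfloor$. The episode starts at one of $g$ roots, chosen uniformly. Each root has two *useful* actions.

- The *safe* action enters a common chain with one useful action per level. The final reward is Bernoulli$(1/2+\Delta)$.
- The *risky* action enters that root's own deterministic tree on levels $2,\dots,H-1$. The edges of the tree are useful actions, and exactly $d$ of them leave level $H-1$. Each of these leads to a uniform state in its own *block* of $n$ states on level $H$. If $H=2$, the risky action leads directly to a block.

Every block state has two useful actions, both with Bernoulli$(1/2)$ rewards. Useful actions before level $H$ pay $1/2$. Every other action pays $0$ and copies the transition of a useful action at its state, namely the safe one at a root.

For a block $j$ and $\zeta\in\{\pm1\}^n$, the alternative $\mathcal M_{j,\zeta}$ changes the two means at each state $y$ of block $j$ to $1/2+2\Delta\zeta_y$ and $1/2-2\Delta\zeta_y$. The path to block $j$ is then optimal from its root, whatever $\zeta$ is. Appendix C shows that ruling out a random $\zeta$ takes $\Omega((\ln K+\sqrt{n\ln K})/\Delta^2)$ visits to the block.

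## 6 Conclusion

For a fixed horizon and number of actions, ties cost $\widetilde\Theta(\sqrt{GT\log K})$ in the worst case over instances with given $G$ and $T$. The saving over (1.1) comes from certifying ties collectively.

Two problems remain open. Both of our bounds have the form $uG\log K+\sqrt{uGT\log K}$, with $u=A^{2H-2}$ in the upper bound and $u=\min\{A^{H-2},T/G\}$ in the lower bound. The correct value of $u$ is unknown. We also do not have a single algorithm that attains the smaller of Theorem 1.1 and (1.1) on every instance.

## Appendix A. Missing Proofs in Section 4.1

We begin with three observations used throughout.

**Accurate records.** If a record at $x$ is accurate or the default, then
$$q(a)\ge q(a')-c\quad\text{for }a\in C,\ a'\in C\cup Z_{\rm opt}(x),\qquad \max_{a\in C}q(a)\ge\max_{a\in Z_{\rm opt}(x)}q(a),\tag{A.1}$$
provided that the optimal actions were active at its creation. This is immediate for the default record. Otherwise,
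$$q(a)\ge\hat q(a)-c/4\ge\hat q(a')-3c/4\ge q(a')-c.$$
An optimal $a'\notin C$ has $q(a')<\max\hat q-c/4$, which is at most the value of the empirical maximizer. In particular, (A.1) gives $|\theta|\le\gamma$ on $C$.

**Monotonicity.** As $t$ grows, $\ell_t$ and $A_t$ do not increase and $\tau_t$ does not decrease. By backward induction on the level, $\Phi_t$ and $\Psi_t$ are non-increasing in $t$. Consequently,
$$\sum_{a\in A_k(x)}P_{x,a}\Phi_{t'}\le\Psi_{t'}(x)\le\Phi_t(x)\qquad\text{whenever }\tau_t(x)\le t'\le k.\tag{A.2}$$

**The test walk.** In a test of $(x,a)$ on level $h$ in episode $k$, let $x_i$ and $t_i$ be the state and clock on arrival at level $i>h$. Thus $t_{h+1}=k$ and $t_{i+1}=\tau_{t_i}(x_i)$. Let $W_i=\prod_{h<j<i}|A_k(x_j)|$, and let $\mathbb E_i$ denote conditional expectation given also $h'=i$. On that event, $M=W_i|C_{t_i}(x_i)|$. Applying (A.2) at each intermediate level gives
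$$\mathbb E_i[W_i\Phi_{t_i}(x_i)]\le P_{x,a}\Phi_k.\tag{A.3}$$
For $h'=h$, equation (4.1) becomes
$$\mathbb E_h[U]=\frac{-\Delta(x,a)-P_{x,a}e_k+e_k(x)}{2H}.\tag{A.4}$$

### A.1 Proof of Lemma 4.1

For a default record, $\sigma=X=0$ and there is nothing to prove.

Every counter has a parameter $\theta\in[-1/2,1/2]$ that is fixed when its record is created, because replay with a past clock is a fixed policy. This parameter is a function of the MDP and the public history. Let $\beta=\mathrm{artanh}\,\theta$. Given the entire past, the duel updating this counter returns $y$ with probability proportional to $e^{\beta y}$.

We claim that, given the public history, the signs of the nonzero counters are independent, and a counter $\kappa$ has sign $\zeta$ with probability proportional to $e^{\beta\zeta|\kappa|}$. We use induction over the public events.

Apart from the outputs $X$, every public event has a conditional law, given the entire past, that depends only on the public history. Observing it preserves the claim. Now consider an update of a counter $\kappa$.

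- If $\kappa=0$, then $X=0$ and the new sign is $Y$. It has the claimed law with $|\kappa|=1$.
- If $\kappa$ has sign $\zeta\ne0$, then $Y=\zeta X$. The joint probability of $(\zeta,X)$ is therefore proportional to $e^{\beta\zeta(|\kappa|+X)}$. The new absolute value is $|\kappa|+X$, and the sign is unchanged unless the counter becomes zero.

Neither case involves another counter, so the claim follows. Averaging over the index $i$ gives
$$\mathbb E[X]=\frac13\sum_{i=1}^3\theta\tanh(\beta|\kappa_i|).$$
Each summand lies in $[0,|\theta|]$. For the lower bound, keep the largest summand and use $|\beta|\ge|\theta|$ and $\tanh u\ge\frac34\min\{1,u\}$ for $u\ge0$. ∎

### A.2 Proof of Lemma 4.2

Fix a state, an action and a stage $i\ge1$. While active, the action is selected at each building visit with probability at least $1/A$. By a Chernoff bound, the probability that it survives the stage with fewer than $m_i$ samples is at most $e^{-m_i/4}\le e^{-L}$.

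Its successive returns in the stage are i.i.d. in $[0,H]$. By Hoeffding's inequality and a union bound over sample sizes from $m_i$ to $K$, an error above $c/4$ has probability at most $2Ke^{-L}$. Hence some record is inaccurate with probability at most $SAK(2K+1)e^{-L}$.

Next, in a good episode every possible probe satisfies
$$|\theta|\le\varepsilon+b+4w\,\mathbb E[X].\tag{A.5}$$
To see this, let $\rho=\max\{\varepsilon,\lambda/\sigma\}$, and note that $\min\{\gamma,\rho\}\le\varepsilon+b$. Since $|\theta|\le\gamma$, this settles the case $|\theta|\le\rho$. If $|\theta|>\rho$, then $\rho<\gamma$ and
$$\min\{1,|\theta|\sigma\}\ge\min\{1,\rho\sigma\}=1/w.$$
Lemma 4.1 then gives $4w\,\mathbb E[X]\ge|\theta|$.

Let $f(y,t)\ge0$ be the sum of $b+4w\,\mathbb E[X]$ over the actions of $C_t(y)$, evaluated at the current public history. Fix an optimal action $a^*(y)$ at each state. By (A.1) and (A.5),
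$$\begin{aligned}e_t(y)&=q_t(y,a^*(y))-v_t(y)+P_{y,a^*(y)}e_{\tau_t(y)}\\&\le2H\big(\varepsilon+f(y,t)\big)+P_{y,a^*(y)}e_{\tau_t(y)}.\end{aligned}$$

Unroll this inequality along the optimal policy. The test walk selects $a^*(y)$ with probability $1/|A_k(y)|$, and $f\ge0$. Therefore
$$\frac{P_{x,a}e_k}{2H}\le\sum_{i>h}\big(\varepsilon+\mathbb E_i[W_if(x_i,t_i)]\big)=\sum_{i>h}\mathbb E_i[U].$$
If $(x,a)$ is optimal, adding (A.4) shows that $\mathbb E[U]\ge0$.

Thus each wealth of an optimal pair, stopped after the last good episode, is a nonnegative supermartingale for the public history. By Ville's inequality, it reaches $e^L$ with probability at most $e^{-L}$. The first episode that is not good must be preceded by such a crossing or by an inaccurate record. The total probability is at most
$$\big(SAK(2K+1)+SAL^2\big)e^{-L}\le1/K.\qquad∎$$

### A.3 Proof of Lemma 4.3

The pairs $(i,Y)$ at successive probes of the triple are i.i.d. Extend them to an infinite sequence, and let $\sigma_j$ be the value of $\sigma$ after $j$ steps. The probes actually made form an initial segment of this sequence.

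With probability at least $1-3e^{-j/24}$, each counter receives at least $j/6$ of the first $j$ steps. Given the numbers of steps, the counters are independent walks with up-probability in $[1/4,3/4]$. Each then takes any given value with probability $O(j^{-1/2})$. Hence $\Pr(\sigma_j\le s)\lesssim(s+1)^3j^{-3/2}$ for $j\ge1$.

Bounding the first $(s+1)^2$ terms by one, we get
$$\sum_{j\ge0}\Pr(\sigma_j\le s)\lesssim(s+1)^2.$$
The case $s=0$ is the first claim. For the second, each of the $O(\ln R)$ dyadic ranges of $\sigma$ contributes $O(1)$. ∎

### A.4 Proof of Lemma 4.4

Drop $t$ and $x$ from the notation, and let $E=\max_{a\in Z_{\rm opt}(x)}P_{x,a}e_\tau$. An optimal action has $V^*-q(a)\le E$. By (A.1), a sub-optimal $a\in C$ has
$$\Delta(x,a)\le V^*-q(a)\le E+c.$$
If $c<\Delta(x,a)/(2H)$, this forces $c\le E/(2H-1)\le E/H$. So every sub-optimal $a\in C$ satisfies
$$c\le\mathrm{clip}\big[c\,\big|\,\Delta(x,a)/(2H)\big]+E/H.\tag{A.6}$$
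Summing over $C$ gives
$$\sum_{a\in C}(V^*-q(a))\le\ell+(1+1/H)\,|C|\,E.\tag{A.7}$$

The left side equals $|C|\,e_t(x)$. By backward induction on the level, and because optimal actions are active, $E\le\Psi_\tau(x)$. This proves $e_t(x)\le\Phi_t(x)$, and also $\ell+E\le\Phi_t(x)$.

For the second claim, we bound three contributions.

- Since $|q(a)-v|\le(V^*-q(a))+(V^*-v)$, inequality (A.7) gives $\sum_{a\in C}|\theta(a)|\lesssim\ell+AE$.
- If $|C|\ge2$, the number of $a\in C$ with $(x,a)\notin Z_{\rm mul}$ is at most twice the number of sub-optimal actions in $C$. By (A.6), $\gamma$ times this number is $O(\ell+AE)$. If $|C|=1$, then $\gamma=0$.
- The remaining untracked actions are ties in a default record. They contribute at most $z(x)\le(\sqrt B/\lambda)\,\ell$.

If $x$ is on level $H$, then $E=0$. Otherwise $x\notin\mathcal S_1$ implies $H\ge3$, so $A\le\sqrt B$. In both cases, $\ell+AE\le\sqrt B\,\Phi_t(x)$. ∎

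### A.5 Proof of Lemma 4.5

Fix $x$, and let $\sum'$ range over the episodes $k$ of its building visits.

For a visit in stage $0$, $\tau_k(x)=k$. For a visit in stage $1$ or $2$, $\tau_k(x)$ is later than all visits of stage $0$. For a visit in stage $i+2$ with $i\ge1$, it is later than all visits of stage $i$. In the last two cases, monotonicity bounds $\Psi_{\tau_k(x)}(x)$ by the average of $\Psi$ over the visits of that earlier stage.

Since $(n_1+n_2)/n_0=1/H$ and $n_{i+2}/n_i\le(1+1/H)^3$, it follows that
$$\sum\nolimits'\Phi_k(x)\le\sum\nolimits'\ell_k(x)+(1+1/H)^4\sum\nolimits'\Psi_k(x).$$

Episode $k$ makes a building visit to $x$ with conditional probability $p_k(x)/(2H)$. Moreover,
$$\sum_{x\in\mathcal S_h}p_k(x)\Psi_k(x)\le A\sum_{y\in\mathcal S_{h+1}}p_k(y)\Phi_k(y).$$
Taking expectations, with $\Gamma_{H+1}=0$, gives
$$\Gamma_h\le2H\,\mathbb E\sum_{x\in\mathcal S_h}\sum\nolimits'\ell_k(x)+(1+1/H)^4A\,\Gamma_{h+1}.\tag{A.8}$$

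We now bound $\sum'\ell_k(x)$. The default record lasts for $n_0+n_1\lesssim AH^2L$ visits. Ties therefore contribute $O(AH^2L\lambda z(x)/\sqrt B)$. During these visits, an action with gap $\Delta>0$ contributes $O(AH^3L)$, which is $O(AH^4L/\Delta)$.

The record from stage $i$ lasts for $n_{i+1}\lesssim Am_i$ visits. Over those visits, the same action contributes $O(AH\sqrt{Lm_i})$, and it contributes nothing unless $m_i\le32H^4L/\Delta^2$. Up to rounding, the $\sqrt{m_i}$ grow with ratio $\sqrt{1+1/H}$. The sum over $i$ is therefore $O(AH^4L/\Delta)$.

Altogether,
$$\sum_x\sum\nolimits'\ell_k(x)\lesssim AH^4L\big(G+\lambda Z/\sqrt B\big).$$
Iterating (A.8) and using $(1+1/H)^{4H}\le e^4$ proves the lemma. ∎

### A.6 Proof of Lemma 4.6

If $h'=h$, then $\eta U^2\le\varepsilon$. By (A.4) and Lemma 4.4,
$$\mathbb E_h[U+\eta U^2]\le-\frac{\Delta(x,a)}{2H}+\Phi_k(x)+\varepsilon.$$

If $h'>h$, then $U^2\le3\varepsilon^2+3M^2b^2+48M^2w^2$. Using $M\le B$,
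$$\eta U^2\le\varepsilon/2+Mb+M\varepsilon\lambda^2w^2/2.$$
When $w\le1$, the last term is at most $\varepsilon/2$, because $\lambda^2B\le1$. Hence
$$U+\eta U^2\le2\varepsilon+M(\varphi+4wX),\qquad \varphi=2b+\varepsilon\lambda^2w^2\,\mathbb I[w>1].$$

We need two bounds on $\varphi$.

1. *Always $\varphi\le3\gamma$.* We have $b\le\gamma$. If $w>1$, then $w^2\le1/(\varepsilon\sigma\lambda)$, so $\varepsilon\lambda^2w^2\le\lambda/\sigma<\gamma$.
2. *For a tracked action, $\varphi\le\psi(\varepsilon)$.* If $\gamma<\varepsilon$ or $\sigma\ge1/\varepsilon$, then $\varphi=0$. If $\sigma=0$, then $w=0$ and $\varphi\le2\gamma\le1$. Otherwise $b\le(\lambda/\sigma)^2/\varepsilon$ and $w\le1/(\varepsilon\sigma)$, so $\varphi\le3\lambda^2/(\varepsilon\sigma^2)$.

Lemma 4.1 gives $w\,\mathbb E[X]\le|\theta|/\lambda$. The factor $|C|$ in $M$ turns the uniform choice of the probed action into a sum over $C$. Lemma 4.4 and (A.3) therefore give, for $i>h$,
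$$\mathbb E_i[U+\eta U^2]\le2\varepsilon+O\Big(\frac{\sqrt B}\lambda\Big)P_{x,a}\Phi_k+B\,\mathbb E_i[\psi(\varepsilon)].$$
Sum over the $H-h+1$ equally likely values of $h'$, and use $2H\varepsilon\le\Delta(x,a)/(4H)$. ∎

## Appendix B. Regret Analysis: Proof of Theorem 1.1

If $B>K$ or $\Delta_{\min}<1/K$, the claimed bound exceeds the trivial bound $HK$. Assume neither holds. Then $\iota\le L$.

**Parameters.** For each sub-optimal pair, let $\varepsilon_{x,a}$ be the largest power of two not exceeding $\Delta(x,a)/(8H^2)$. Their minimum satisfies $\varepsilon_{\min}\ge\Delta_{\min}/(16H^2)$. Let $\lambda$ be the largest power of two with
$$\lambda^2\le\min\Big\{\frac1B,\ \frac1\iota\sqrt{\frac{GL}T}\Big\}.$$
Since $B\le K$, $H\le S$ and $T/G\le SA$, all these values lie on the grid.

**Decomposition.** By Lemma 4.2, episodes that are not good contribute at most $H$ to the expected regret.

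A good episode consists of a prefix of uniform active actions, whose length is independent of the trajectory, followed by a replay. This includes probes, since the first action of their duel is uniform on the shortlist. The prefixes contribute at most
$$R=\mathbb E\sum_{k\text{ good}}\ \sum_{x,a}p_k(x,a)\Delta(x,a).$$

A replay from $y$ with clock $t$ has expected sum of gaps $e_t(y)\le\Phi_t(y)$. Given the state $x$ reached in step 1, the expectation of this quantity is at most $\Phi_k(x)$, by (A.2) and (A.3). Thus
$$\mathbb E[\mathrm{Regret}_K]\le H+R+\sum_h\Gamma_h.\tag{B.1}$$

**Wealth.** During good episodes, a sub-optimal pair is eliminated as soon as one of its wealths reaches $e^L$. Its wealths therefore never exceed $\frac32e^L$. We have $\ln(1-u)\ge-u-u^2$ for $|u|\le1/2$. So its tests in good episodes satisfy, at the grid point $(\varepsilon_{x,a},\lambda)$,
$$-\sum(U+\eta U^2)\le\frac{L+1}\eta\lesssim\frac{H^2BL}{\lambda^2\Delta(x,a)}.\tag{B.2}$$

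**Tolls.** The record from stage $i$ has $\gamma\le(1+1/H)^{-i/2}$. Each state therefore has $O(H\iota)$ non-default records with $\gamma\ge\varepsilon_{\min}$. Apply Lemma 4.3 to each tied action in each of these records:
$$\mathbb E\sum_k\psi_k(\varepsilon_{\min})\lesssim ZH\iota\Big(1+\frac{\lambda^2\iota}{\varepsilon_{\min}}\Big)\lesssim HZL+H^3\lambda^2\iota^2T.\tag{B.3}$$

**Summation.** Episode $k$ tests $(x,a)$ with conditional probability $p_k(x,a)/(2H)$. Also,
$$\sum_{x\in\mathcal S_h,\,a}p_k(x,a)P_{x,a}\Phi_k=\sum_{y\in\mathcal S_{h+1}}p_k(y)\Phi_k(y).$$
Sum Lemma 4.6 over all tests of sub-optimal pairs in good episodes, and take expectations. The left side becomes $R/(8H^2)$. With (B.2) and (B.3),
$$R\lesssim\frac{H^5BGL}{\lambda^2}+H\sum_{h\ge1}\Gamma_h+\frac{H^2\sqrt B}\lambda\sum_{h\ge2}\Gamma_h+H^4BZL+H^6B\lambda^2\iota^2T.$$

Put $J=H^5L(G+\lambda Z/\sqrt B)$. Lemma 4.5 gives $\sum_{h\ge1}\Gamma_h\lesssim ABJ$ and $\sum_{h\ge2}\Gamma_h\lesssim BJ$. Since $A\le B\le\sqrt B/\lambda\le\lambda^{-2}$, substitution into (B.1) yields
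$$\mathbb E[\mathrm{Regret}_K]\lesssim H^7B\Big(\frac{GL}{\lambda^2}+\lambda^2\iota^2T+ZL\Big).$$
Our choice of $\lambda$ gives $GL/\lambda^2\lesssim BGL+\iota\sqrt{GTL}$ and $\lambda^2\iota^2T\le\iota\sqrt{GTL}$. This proves the theorem. ∎

## Appendix C. Lower Bound: Proof of Theorem 5.1

**Parameters of the instance.** We have $gd\ge D/8$ and $Z_0/8\le gdn\le Z_0/4$. The number of states is at most
$$g+(H-1)+(H-2)gd+gdn\le HZ_0.$$
The blocks contain $2gdn$ tied pairs, and each tree contains at most $2(d-1)$. Hence $Z_0/4\le|Z_{\rm mul}|\le Z_0$.

The $g$ risky actions have gap $\Delta$, and all other positive gaps are at least $1/2$. Therefore
$$g/\Delta\le G\le g/\Delta+2AHZ_0\le2g/\Delta.$$
Every $\mathcal M_{j,\zeta}$ has the same transitions as $\mathcal M$ and minimum gap $\Delta$.

Fix a block $j$, and let $N_j$ count the episodes that enter it. Let $\mathbb P$ be the law of the interaction under $\mathcal M$. Let $\overline{\mathbb P}$ be its law under $\mathcal M_{j,\zeta}$ with $\zeta$ uniform. Set
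$$\theta=4\Delta,\qquad u=\frac{\ln K}{64},\qquad N=\Big\lfloor\frac{\max\{u,\sqrt{nu}\}}{\theta^2}\Big\rfloor.$$
The assumption on $K$ gives $4gN\le Z_0\ln K/\Delta^2\le K$.

**Under the mixture, the block must be visited.** Let $K'$ count the episodes that start at the root above block $j$. A Chernoff bound gives $\overline{\mathbb P}(K'<K/(2g))\le e^{-K/(8g)}$.

In every alternative, each such episode that misses block $j$ incurs a gap of at least $\Delta$. The regret assumption therefore gives $\Delta\,\overline{\mathbb E}[K'-N_j]\le K^{3/4}$. If $K'\ge K/(2g)$ and $N_j\le N$, then $K'-N_j\ge K/(4g)$. By Markov's inequality,
$$\overline{\mathbb P}(N_j\le N)\le e^{-K/(8g)}+\frac{4g}\Delta K^{-1/4}\le K^{-1/8}.\tag{C.1}$$

**The first $N$ visits carry little information.** Stop the interaction on the $(N+1)$-st arrival in block $j$, before any reward there, or after episode $K$. The stopped history determines whether $N_j\le N$.

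Encode each observation of a useful action in block $j$ as a sign. It is $+1$ if the first action pays $1$ or the second pays $0$, and $-1$ otherwise. At state $y$, this sign has mean $0$ under $\mathcal M$ and mean $\theta\zeta_y$ under $\mathcal M_{j,\zeta}$.

Let $\Sigma_y$ be the sum of the earlier signs at $y$, and let $\beta=\mathrm{artanh}\,\theta$. By Bayes' rule, the next sign at $y$ has conditional mean $\mu=\theta\tanh(\beta\Sigma_y)$ under $\overline{\mathbb P}$. In the chain rule for $\mathrm{KL}(\mathbb P\,\|\,\overline{\mathbb P})$, it contributes
$$-\tfrac12\ln(1-\mu^2)\le\mu^2\le\theta^2\min\{1,\beta^2\Sigma_y^2\}.$$
All other observations have the same conditional law under both measures.

Under $\mathbb P$, each sign increases $\sum_y\Sigma_y^2$ by one in conditional expectation. The state at the $i$-th arrival is uniform on the block given the past. That arrival therefore contributes at most $\min\{\theta^2,\theta^2\beta^2(i-1)/n\}$ in expectation. Since $\beta^2\le2\theta^2$, the stopped laws satisfy
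$$\mathrm{KL}(\mathbb P\,\|\,\overline{\mathbb P})\le\min\{N\theta^2,\ N^2\theta^4/n\}\le u.\tag{C.2}$$

**Conclusion.** Suppose that $\mathbb P(N_j\le N)\ge1/2$. Data processing and (C.1) would give
$$\mathrm{KL}(\mathbb P\,\|\,\overline{\mathbb P})\ge\tfrac1{16}\ln K-\ln2>u,$$
where the last step uses $K\ge2^{80}$. This contradicts (C.2). Hence, under $\mathcal M$,
$$\mathbb E[N_j]\ge\frac{N+1}2\ge\frac{\max\{u,\sqrt{nu}\}}{32\Delta^2}.$$

Each episode enters at most one block, and entering one requires a risky action, which has gap $\Delta$ in $\mathcal M$. Summing over the $gd$ blocks gives
$$\mathbb E[\mathrm{Regret}_K]\ge\frac{gd\,\max\{u,\sqrt{nu}\}}{32\Delta}\gtrsim\frac{D\ln K+\sqrt{DZ_0\ln K}}\Delta.\qquad∎$$
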